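# Stochastic Finite Learning of the Pattern Languages by a Birthday Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossmanith and Zeugmann proved that the pattern languages are stochastically finitely learnable from positive data. They also proved that the Lange–Wiehagen algorithm learns a pattern with $k\ge2$ variables in expected total time $O\big(\hat\alpha^k(\log_{1/\beta}(k)+2)E[\Lambda]\big)$, where $\hat\alpha$ and $\beta$ are parameters of the distribution and $\Lambda$ is the length of an example. We give a short, self-contained proof of both results.

Write the substitutions of $2r$ shortest examples as the rows of a matrix, and cut every column in half. If the $2k$ halves are distinct, the algorithm has converged. By the birthday bound, a block of examples of explicit length therefore forces convergence with probability at least $1/2$. The time bound is then a geometric series, and a finite learner only has to read enough blocks.

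**Keywords:** Pattern Languages, Stochastic Finite Learning, Average-Case Analysis, Birthday Bound

## 1. Introduction

Imagine that you are watching a learner read random strings of an unknown language. Its guess has not changed for a while, and you would like to switch it off. Learning in the limit (Gold [3]) promises that the guesses will settle on a correct one, but it does not say when. A *stochastic finite* learner must stop by itself and be exactly right with probability at least $1-\delta$. In return, it may know something about the distribution of its examples.

Rossmanith and Zeugmann [6, 7] introduced this model and showed that Angluin's [1] pattern languages are learnable in it. Their learner is built on the algorithm of Lange and Wiehagen [4] (LWA for short), whose average case had been studied by Zeugmann [9]. The main results of [7] are a bound on the expected total learning time of the LWA (Theorem 2), the learnability theorem (Theorem 11), and its quantitative form for a known number of variables (Corollary 3). We reprove all three, for the same distributions and with the same dependence on every parameter. Our absolute constants are larger. Statement numbers for [7] refer to its version of October 10, 1999.

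The proof in [7] goes from tail bounds to expectations and back. A tail bound for the number of shortest examples needed is converted into a bound on its expectation. A decomposition of the text then gives the expected number of all examples and their expected total length. Finally, a general theorem on conservative, rearrangement-independent learners turns an expectation into a tail bound again. This approach is surveyed in [10, 11]. The nearest thing to a shortcut that we know is the pair of direct tail bounds in Theorems 12 and 13 of [7]. These still need the initial estimate for shortest examples, followed by Chernoff bounds or a binomial summation.

We show instead that one block of explicit length succeeds with probability at least $1/2$, and we read everything off from that. This saves the following steps.

(1) Convergence has two obstacles, a variable that looks like a constant and two variables that look alike. We treat both as a collision among $2k$ independent strings. The separate estimate for the first obstacle, with its power-sum inequality, disappears.

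(2) The collision bound is used for one sample size only. The truncated summation and the calculus inequality behind Lemma 2 of [7] are not needed.

(3) No conditional expectations are computed. One geometric series replaces Theorem 9, Lemma 3 and Theorem 10 of [7].

(4) The same tail bound gives both the running time and the confidence. We need neither medians nor proofs that the LWA is conservative and rearrangement-independent.

Several ingredients are borrowed. The criterion in our Lemma 1 and a union bound over pairs of columns are used in Lemma 1 of [7], which builds on [4, 9]. That proof also remarks that the entries of a column can be paired when their number is even, and our halving develops this remark. The table that implements the union operation, repetition over independent blocks, and the use of the hypothesis length in place of the unknown number of variables also come from [7]. The birthday estimate is the familiar upper bound for the height of a random trie (cf. [2]), and Section 3.3 uses the standard proof of Wald's identity [8]. Our contribution is the reduction to a single collision problem and the direct route from it to the theorems. Every fact about the LWA that we use is proved below.

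## 2. Preliminaries

Fix a finite alphabet $\mathcal A$ with at least two *letters*, and *variables* $x_0,x_1,\dots$ outside $\mathcal A$. A *pattern* $\pi$ is a non-empty string of letters and variables. Its length is $|\pi|$ and its $i$th symbol is $\pi(i)$. All patterns are *canonical*, that is, their variables are named $x_0,\dots,x_{k-1}$ in order of first occurrence. A *substitution* $(u_0,\dots,u_{k-1})\in(\mathcal A^+)^k$ turns $\pi$ into a string by replacing every $x_j$ with $u_j$. The strings obtained in this way form the language $L(\pi)$. We write $PAT$ for the class of all these languages, and $PAT_k$ for those whose pattern has $k$ variables.

A distribution $d$ on $\mathcal A^+$ is *admissible* if at least two letters have positive probability. A random *example* for $\pi$ is produced by drawing $u_0,\dots,u_{k-1}$ independently from $d$. Its length is denoted by $\Lambda$. A random *text* is a sequence $s_1,s_2,\dots$ of independent examples. Every example has length at least $|\pi|$, with equality exactly when all $u_j$ are letters. In that case we call it a *shortest* example.

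The LWA computes the hypotheses $h_1=s_1$ and, for $n>1$,

$$
h_n=\begin{cases}h_{n-1}, & \text{if } |s_n|>|h_{n-1}|,\\ s_n, & \text{if } |s_n|<|h_{n-1}|,\\ h_{n-1}\cup s_n, & \text{if } |s_n|=|h_{n-1}|.\end{cases}
$$

The *union* $h\cup s$ is obtained from the sequence of pairs $(h(i),s(i))$. Each pair $(a,a)$ with $a\in\mathcal A$ becomes the letter $a$. The other pairs become variables, named canonically, and two of them receive the same variable iff they are equal. For instance, $0x_0x_01x_0\cup 01100=0x_0x_0x_1x_2$. This is a special case of Plotkin's [5] least general generalization.

The *stage of convergence* $C$ is the least $m$ such that $h_n=\pi$ for all $n\ge m$, or $\infty$ if there is none. The *total learning time* $TT$ is the time spent on computing $h_1,\dots,h_C$. As in [7], time is measured on a unit-cost random access machine.

PROPOSITION 1 (cf. [7], Theorem 1). *The LWA can process $s_n$ in at most $c|s_n|$ steps, where $c$ is a constant.*

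*Proof.* Only the union needs an argument. Use a table indexed by pairs of symbols. A first pass clears the entries at the pairs $(h(i),s(i))$. A second pass goes from left to right. If $h(i)=s(i)$, it outputs this letter. Otherwise it outputs the entry at $(h(i),s(i))$, after storing the next unused variable there if the entry was clear. ∎

## 3. The Average-Case Analysis

A pattern without variables equals all its examples and is learned at once. So fix a pattern $\pi$ with $k\ge1$ variables and an admissible distribution $d$. The parameters of [7] are

$$
\alpha=\sum_{a\in\mathcal A}d(a),\qquad \hat\alpha=\frac1\alpha,\qquad \beta=\sum_{a\in\mathcal A}\Big(\frac{d(a)}{\alpha}\Big)^2 .
$$

Thus an example is shortest with probability $\alpha^k$, and two independent letters with distribution $d(a)/\alpha$ agree with probability $\beta$. Admissibility gives $\alpha>0$ and $0<\beta<1$.

THEOREM 1 (cf. [7], Theorem 2). *For every $k\ge1$,*

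$$
E[TT]\le 18c\,\hat\alpha^k\big(\log_{1/\beta}(8k^2)+1\big)E[\Lambda].
$$

*In particular, $E[TT]=O\big(\hat\alpha^k(\log_{1/\beta}(k)+2)E[\Lambda]\big)$ for $k\ge2$, with a constant that depends only on $c$.*

The restriction to $k\ge2$ in the $O$-notation is also the convention of [7], stated there after Corollary 2. We prove the theorem in the next three subsections.

### 3.1. The Convergence Criterion

Given a finite sequence of examples, write the substitutions of its shortest examples as the rows of a matrix. The entries are letters, and there is one column for each variable. Call the sequence *separating* if this matrix has at least one row, no constant column, and no two equal columns. Inserting further examples anywhere keeps a sequence separating.

LEMMA 1. *If $s_1,\dots,s_n$ is separating, then $h_n=\pi$.*

*Proof.* Let $w_1,\dots,w_m$ be the shortest examples among $s_1,\dots,s_n$. The LWA adopts $w_1$ as its hypothesis and skips all longer examples from then on. Hence $h_n=(\cdots(w_1\cup w_2)\cdots)\cup w_m$.

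By definition, $h\cup s$ has the letter $a$ at a position iff both $h$ and $s$ do. Likewise, it has equal symbols at two positions iff both $h$ and $s$ do. By induction, for all positions $i,j$ and letters $a$,

$$
\begin{aligned}
h_n(i)=a&\iff w_t(i)=a\ \text{ for all } t,\\
h_n(i)=h_n(j)&\iff w_t(i)=w_t(j)\ \text{ for all } t.
\end{aligned}
$$

The tuple $(w_1(i),\dots,w_m(i))$ is $(a,\dots,a)$ if $\pi(i)=a$, and it is the column of $\pi(i)$ if $\pi(i)$ is a variable. The columns are non-constant and distinct, so both equivalences also hold with $\pi$ in place of $h_n$. Thus $h_n$ and $\pi$ differ at most in the names of their variables. Both are canonical, so they are equal. ∎

Let $G$ be the least $n$ for which $s_1,\dots,s_n$ is separating, or $\infty$ if there is none. By Lemma 1, $h_n=\pi$ for all $n\ge G$, that is, $C\le G$.

### 3.2. The Tail Bound

Put

$$
r=\big\lceil\log_{1/\beta}(8k^2)\big\rceil,\qquad N=\big\lceil 8r\hat\alpha^k\big\rceil. \tag{1}
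$$

LEMMA 2. *$\Pr(G>n)\le 2^{-\lfloor n/N\rfloor}$ for all integers $n\ge0$.*

*Proof.* Consider the first $2r$ shortest examples of the text. The waiting time for each has mean $\hat\alpha^k$, so the position of the last one has mean $2r\hat\alpha^k\le N/4$. By Markov's inequality, this position exceeds $N$ with probability at most $1/4$.

The substitutions of these examples form a $2r\times k$ matrix. Being shortest is a condition on each $u_j$ separately, so the entries are independent letters with distribution $d(a)/\alpha$. Cut every column into its upper and lower half. This gives $2k$ independent strings of length $r$, and the probability that some two of them coincide is at most

$$
\binom{2k}{2}\beta^r\le 2k^2\beta^r\le\frac14 .
$$

A constant column has two equal halves, and two equal columns have equal upper halves. So if no halves coincide, the $2r$ examples are separating.

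It follows that $s_1,\dots,s_N$ fails to be separating with probability at most $1/4+1/4=1/2$. The first $n$ examples contain $\lfloor n/N\rfloor$ disjoint blocks of $N$ examples. These blocks are independent and identically distributed, and $G>n$ requires all of them to fail. ∎

### 3.3. The Total Learning Time

*Proof of Theorem 1.* Proposition 1 and $C\le G$ give

$$
TT\le c\sum_{n\ge0}|s_{n+1}|\cdot\mathbf 1[G>n].
$$

The event $G>n$ is determined by $s_1,\dots,s_n$, so it is independent of $s_{n+1}$. Taking expectations and using Lemma 2, we get

$$
E[TT]\le c\,E[\Lambda]\sum_{n\ge0}2^{-\lfloor n/N\rfloor}=2cN\,E[\Lambda].
$$

The first claim follows from

$$
N\le 9r\hat\alpha^k\le 9\hat\alpha^k\big(\log_{1/\beta}(8k^2)+1\big), \tag{2}
$$

and the second from $8k^2\le k^5$ for $k\ge2$. ∎

The same series also bounds the expected number of examples: $E[C]\le\sum_{n\ge0}\Pr(G>n)\le2N$.

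## 4. Stochastic Finite Learning with High Confidence

We now recall the learning model, in the case of pattern languages and positive data.

DEFINITION 1 (cf. [7], Definition 2). Let $\mathcal C\subseteq PAT$, and let $\mathcal D$ be a class of distributions on $\mathcal A^+$. The pair $(\mathcal C,\mathcal D)$ is *stochastically finitely learnable with high confidence from text* if some algorithm has the following property for all $L(\pi)\in\mathcal C$, $d\in\mathcal D$ and $\delta\in(0,1)$. Given $\delta$ and a random text for $\pi$ drawn using $d$, it reads finitely many examples, outputs one pattern $\tau$, and halts. With probability at least $1-\delta$, we have $L(\tau)=L(\pi)$.

THEOREM 2 (cf. [7], Theorem 11). *Let $\alpha_*,\beta_*\in(0,1)$, and let $\mathcal D$ be a class of admissible distributions, each with $\alpha\ge\alpha_*$ and $\beta\le\beta_*$. Then $(PAT,\mathcal D)$ is stochastically finitely learnable with high confidence from text.*

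*Proof.* Let $N_*(j)$ be the number $N$ of (1) with $j,\alpha_*,\beta_*$ in place of $k,\alpha,\beta$. By lowering $\alpha_*$ and raising $\beta_*$, we may assume that both are rational, so that $N_*$ is computable. Put $\gamma=\lceil\log_2(1/\delta)\rceil$. The learner runs the LWA until the first $n$ with

$$
n\ge\gamma\,N_*(|h_n|),
$$

and then outputs $h_n$.

The number $N$ is non-decreasing in each of $k$, $\hat\alpha$ and $\beta$. Since $|h_n|\le|s_1|$, the learner halts after at most $\gamma N_*(|s_1|)$ examples. If $\pi$ has no variables, every hypothesis is correct. Otherwise $|h_n|\ge|\pi|\ge k$ gives $N_*(|h_n|)\ge N$, so the learner reads at least $\gamma N$ examples. Its output can therefore be wrong only if $G>\gamma N$. By Lemma 2, this has probability at most $2^{-\gamma}\le\delta$. ∎

The statement in [7] also assumes that $E[\Lambda]$ is finite. This matters only for the running time, which we bound next. Write $\hat\alpha_*=1/\alpha_*$.

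COROLLARY 1 (cf. [7], Corollary 3). *Let $\mathcal D$ be as in Theorem 2, and fix $k\ge1$. Then $(PAT_k,\mathcal D)$ is stochastically finitely learnable with high confidence from text in expected time*

$$
O\big(\hat\alpha_*^k(\log_{1/\beta_*}(8k^2)+1)\,E[\Lambda]\,\lceil\log_2(1/\delta)\rceil\big).
$$

*For $k\ge2$, this is $O\big(\hat\alpha_*^k(\log_{1/\beta_*}(k)+2)\,E[\Lambda]\,\lceil\log_2(1/\delta)\rceil\big)$.*

*Proof.* Here $N_*(k)$ is a single integer that can be built into the learner, so $\alpha_*$ and $\beta_*$ need not be rounded. Run the LWA on exactly $\gamma N_*(k)\ge\gamma N$ examples and output the last hypothesis. The error probability is at most $\delta$, as before. By Proposition 1, the expected time is $O(\gamma N_*(k)E[\Lambda])$. Now apply (2) with $\alpha_*,\beta_*$ in place of $\alpha,\beta$. ∎

## 5. Conclusions

The average-case bound for the LWA and the stochastic finite learnability of the pattern languages both follow from one fact: a block of $N$ examples is separating with probability at least $1/2$. This fact needs only Markov's inequality and the birthday bound. We have not revisited the supplementary results of [7] on the number and cost of union operations or on general conservative learners, since the main theorems do not require them.

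The proof also extends to more general distributions, as anticipated in [7]. Suppose the variables are substituted independently, each $x_j$ from its own admissible distribution with parameters $\alpha_j$ and $\beta_j$. By the Cauchy–Schwarz inequality, independent letters drawn for $x_i$ and $x_j$ agree with probability at most $\sqrt{\beta_i\beta_j}$. Hence Lemma 2 and Theorem 1 hold by the same proofs, with $\prod_j\alpha_j$ in place of $\alpha^k$ and $\max_j\beta_j$ in place of $\beta$.
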